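# Short Records, Long Horizons: The Cumulative Identification Regret of Monotone Recalibration

Claude

*Autonomous unpublished manuscript*

**Abstract.** Li and Yang (2026) study many prediction problems, called questions, each with a random nondecreasing recalibration map and $n$ labels. They show that the law of these short records determines the Bayes forecast of label $n+1$ up to regret $2^{-n}$. How long do the records remain useful to a question that keeps collecting labels? We measure this by the total excess Brier score on $N$ labels, relative to a forecaster who knows the prior. For $N\ge Cn^2$ and every non-atomic output law, its minimax value is
$$\min\Bigl\{\frac N{n^2}\log\Bigl(e+\frac{n^3}N\Bigr),\ N^{1/3}\Bigr\}$$
up to universal constants. For $n<N\le cn^2/\log^2n$ it is $\exp(-\Theta(n^2/N))$. Records of length $n$ are therefore almost as good as the prior until about $n^2$ labels. They then cost about $1/n^2$ per label, and they lose their worst-case value only at $n^3$ labels. The logarithm is necessary, and it is caused by maps that approach $0$ or $1$. The upper bound reduces prediction to compressing a random walk. The lower bound uses Tverberg's theorem to hide a one-time pad in a monotone map.

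## 1 Introduction

A predictor has been audited on a very large number of questions, with a few labels for each. It is now deployed on one more question, and this one keeps receiving labels. The audit describes a typical question, but only as far as a short record can. Does that knowledge wear off as soon as the new record outgrows the old ones?

It wears off in two stages, at the square and at the cube of the audit length. In between, the price per label is constant up to a logarithm.

**Recalibration beyond the record length.** We use the random-effects model of Li and Yang (2026). A question has a nondecreasing map $g:[0,1]\to[0,1]$, drawn from a prior $G$. Each of its observations is an output $P\sim\mu$ with a label $Y\sim\mathrm{Bern}(g(P))$. Infinitely many questions with $n$ labels each reveal the law of $n$ pairs and nothing more.

A forecaster who knows this law predicts $N$ labels of a new question, one at a time. We write $\mathfrak R_{n,N}$ for its total excess Brier score over the Bayes forecaster, for the best strategy and the worst prior. The case $N=n+1$ is the identification regret of Li and Yang, who prove $\mathfrak R_{n,n+1}\le2^{-n}$.

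**Contributions (Table 1).**

1. **The exact rate** (Theorem 3.1). For $N\ge Cn^2$,
$$\mathfrak R_{n,N}\asymp\Gamma(n,N):=\min\Bigl\{\frac N{n^2}\log\Bigl(e+\frac{n^3}N\Bigr),\ N^{1/3}\Bigr\}.$$
The second term is the regret with no audit at all.
2. **The source of the logarithm** (Proposition 3.2). For maps with values in $[1/4,3/4]$, the rate is $\min\{N/n^2,N^{1/3}\}$ up to an additive $O(\log N)$.
3. **Short horizons** (Theorem 4.1). The regret stays exponentially small in $n^2/N$ up to a nearly quadratic horizon, although the model is infinite-dimensional.

| Horizon | $\mathfrak R_{n,N}$ | Tight? |
|---|---|---|
| $N\le n$ | $0$ | yes |
| $n<N\le cn^2/\log^2n$ | $\exp(-\Theta(n^2/N))$ | in the order of the exponent |
| $cn^2/\log^2n<N<Cn^2$ | $O(\log n)$ | open |
| $Cn^2\le N\le n^3$ | $(N/n^2)\log(e+n^3/N)$ | up to universal constants |
| $N\ge n^3$ | $N^{1/3}$ | up to universal constants |

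*Table 1. The regimes, for large $n$ and non-atomic $\mu$.*

**Related work.** The one-step problem for constant maps (coins) goes back to Skibinsky (1968). For longer horizons, the closest work is by Bogdanov, Mande, Thaler and Williamson (2019). They show that symmetric laws on long bit strings with equal $n$-wise marginals have $N$-wise marginals within total variation $O(N^{3/2})e^{-n^2/(1156N)}$, and that this is essentially tight. The quadratic horizon for coins is thus theirs. Theorem 4.1 extends it to monotone maps, and its lower bound follows their Chebyshev argument.

Tian, Kong and Valiant (2017) recover a prior on coins to Wasserstein error $1/n$. Online isotonic regression with adversarial labels has regret $N^{1/3}$ up to logarithms (Kotłowski, Koolen and Malek, 2016). Our bound without an audit is the standard mixture over a net (Yang and Barron, 1999). Ye and Namkoong (2024) study length generalization in exchangeable sequence models. We know of no earlier result on the range between $n^2$ and $n^3$.

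Two of our devices come from quantum information. The Cauchy–Schwarz step over cells of frequencies is a form of the pinching inequality (Hayashi, 2002). The use of Tverberg's theorem to build many disjointly supported laws with equal low-order statistics is due to Knill, Laflamme and Viola (2000).

**Scope and organization.** The law of the audit is taken as known, and we make no claim about computation. Section 2 defines the regret. Sections 3 and 4 state the results and outline the arguments, and Section 5 discusses them. Appendices A–C contain the proofs.

## 2 Setting

Throughout, $\mu$ is a Borel probability measure on $[0,1]$. The letters $c,C$ denote positive universal constants whose values may change.

A *prior* is the law of a jointly measurable random nondecreasing map $g:[0,1]\to[0,1]$. Given $g$, the pairs $(P_t,Y_t)$ are i.i.d., with $P_t\sim\mu$ and $Y_t\mid P_t\sim\mathrm{Bern}(g(P_t))$. Let $\mathcal D_t$ be the first $t$ pairs.

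A *rule* $\delta_t$ maps $\mathcal D_t$, jointly measurably, to a function $[0,1]\to[0,1]$. Its risk is
$$R_t(\delta_t,G)=\mathbb E_G\|\delta_t(\mathcal D_t)-g\|^2_{L_2(\mu)}.$$
The least risk $R_t^*(G)$ is attained by the posterior mean $\delta^*_{t,G}$, and
$$R_t(\delta_t,G)-R_t^*(G)=\mathbb E_G\|\delta_t-\delta^*_{t,G}\|^2_{L_2(\mu)}.\tag{2.1}$$
This is the excess Brier score on label $t+1$.

**Definition 2.1 (Cumulative identification regret).** Let $[G]_n$ be the set of priors that give $\mathcal D_n$ the same law as $G$ does. Put
$$\mathfrak R_{n,N}=\sup_G\ \inf_{\delta_0,\dots,\delta_{N-1}}\ \sup_{G'\in[G]_n}\ \sum_{t=0}^{N-1}\bigl(R_t(\delta_t,G')-R_t^*(G')\bigr).$$
We write $\mathfrak R^{\rm int}_{n,N}$ when both suprema are restricted to priors on maps with values in $[1/4,3/4]$.

The regret is nondecreasing in $N$. For $t<n$ the posterior mean is determined by the law of $\mathcal D_n$, so the regret vanishes for $N\le n$.

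## 3 How long short records help: the exact rate

### 3.1 The rate and its logarithm

**Theorem 3.1 (Exact cumulative regret).** For every $\mu$, $n\ge1$ and $N\ge n^2$,
$$\mathfrak R_{n,N}\le C\,\Gamma(n,N).$$
If $\mu$ is non-atomic and $N\ge Cn^2$, then also
$$\mathfrak R_{n,N}\ge c\,\Gamma(n,N).$$

**Proposition 3.2 (Interior maps).** If $\mu$ is non-atomic and $N\ge Cn^2$, then
$$c\min\{N/n^2,\ N^{1/3}\}\ \le\ \mathfrak R^{\rm int}_{n,N}\ \le\ C\min\{N/n^2+\log N,\ N^{1/3}\}.$$

For example, at $N=n^{5/2}$ the regret has order $\sqrt n\log n$ over all monotone maps and $\sqrt n$ over interior maps. Without an audit it has order $n^{5/6}$.

### 3.2 What the audit guarantees: compressing a random walk

**Outline of the upper bound.** Sort the $N$ outputs and write the label probabilities as $\sin^2a_i$. The law of the labels is the squared Walsh–Fourier transform of $\varepsilon\mapsto e^{\mathrm i\langle\varepsilon,a\rangle}$ on $\{\pm1\}^N$.

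Regard each $\varepsilon$ as a random walk. Because $a$ is monotone, two walks within distance $M$ have phases that differ by $O(M)$. For interior maps this relative phase factor is close to a polynomial of degree $O(M)$, and the audit identifies the expectations of such polynomials when $M\approx n$.

Almost all walks fall into $\exp(O(N/M^2+\log N))$ cells of diameter $O(M)$. Ignoring the interference between cells costs the logarithm of their number.

Near $0$ and $1$ the function $\arcsin\sqrt t$ is singular, and $J\asymp\log(n^3/N)$ dyadic scales matter. Treating them separately requires degree $MJ$. The main technical step, Lemma A.5(c), lets them share degree $M\sqrt J$. Taking $M\approx n/\sqrt J$ gives regret $NJ/n^2$.

### 3.3 What the audit can miss: a hidden one-time pad

**Outline of the lower bound.** Among maps with $K$ steps, $N$ labels distinguish about $(\sqrt N/K^{3/2})^K$ candidates. The audit imposes only about $(1+n/K)^K$ linear constraints.

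For $K\le c\min\{N/n^2,N^{1/3}\}$ the surplus is exponential. Tverberg's theorem then gives $2^K$ priors with identical audits, which $N$ labels can tell apart. Spreading the steps over $J$ scales near zero multiplies $K$ by $J$.

Errors near zero cost little Brier score, so we use that part of the map as a message. It describes $K$ small perturbations in the interior of the map, encrypted with a key that belongs to the prior. The Bayes forecaster can read the message. A forecaster who knows only the audit cannot, and loses order $K$.

## 4 When the audit is as good as the prior: short horizons

**Theorem 4.1 (Exponentially small regret).** For every $\mu$ and all $N>n\ge1$ with $n^2\ge CN\log^2N$,
$$e^{-Cn^2/N}\le\mathfrak R_{n,N}\le e^{-cn^2/N}.$$
The upper bound holds for the posterior means of any prior that reproduces the audit.

**Proof idea.** A label compares the output with a hidden threshold whose distribution function is $g$. We record the first dyadic level at which the two separate. This turns the experiment into about $\log N$ counting experiments, each of which needs degree about $\sqrt N$.

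**Corollary 4.2 (The price per label at the worst horizon).** For non-atomic $\mu$ and $n\ge2$,
$$c\,\frac{\log n}{n^2}\le\sup_{N\ge1}\frac{\mathfrak R_{n,N}}N\le C\,\frac{\log^3n}{n^2}.$$

*Proof.* Theorem 3.1 gives the lower bound at $N=\lceil Cn^2\rceil$ and the upper bound for $N\ge n^2$. In the range of Theorem 4.1, use $e^{-cn^2/N}\le N/(cn^2)$. Every remaining $N>n$ satisfies $N\ge cn^2/\log^2n$ and $\mathfrak R_{n,N}\le\mathfrak R_{n,n^2}\le C\log n$. ∎

## 5 Discussion

**A practical reading.** Two audit lengths matter for a deployment of $N$ labels. About $N^{1/3}$ labels per question are needed before the audit improves the worst-case order of the regret. About $\sqrt N$, up to a logarithm, make it almost as good as the prior. An average excess of $\epsilon$ at every horizon takes $\epsilon^{-1/2}$ labels per question up to logarithms, whereas one step beyond the audit takes only order $\log(1/\epsilon)$.

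**Monotone maps and coins.** Li and Yang conjecture that the two classes have the same exponential base at $N=n+1$. At long horizons they separate polynomially, because Laplace's rule has regret $O(\log N)$ on coins.

**Open problems.**

1. Determine the regret for $n^2/\log^2n\lesssim N\lesssim n^2$. Does it pass from bounded to order $\log n$ within a constant factor of $n^2$?
2. Determine the regret on label $N$ alone. Appendix B gives the lower bound $c\,\Gamma(n,N)/N$, but our upper bound controls only the sum.

## Appendix A. Proofs of the upper bounds

**Conventions.** Let $\Delta_N=\{\theta:0\le\theta_1\le\dots\le\theta_N\le1\}$ and $\alpha(t)=\arcsin\sqrt t$. Scalar functions act on vectors coordinatewise. For $a\in\mathbb R^N$, let $B_a=\bigotimes_i\mathrm{Bern}(\sin^2a_i)$.

The norm $\|\phi\|_{BV(I)}$ is $\sup_I|\phi|$ plus the variation of $\phi$ on $I$, with $I=[0,1]$ by default. It is submultiplicative. For $d\in\mathbb R^N$ put $\|d\|_*=\max_{j\le l}|d_j+\dots+d_l|$. If $\theta_j\le\dots\le\theta_l$ lie in $I$, summation by parts gives
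$$\Bigl|\sum_{i=j}^ld_i\phi(\theta_i)\Bigr|\le\|d\|_*\,\|\phi\|_{BV(I)}.\tag{A.1}$$

For a function $f$ on a given set and $T\ge1$, let $\deg_Tf$ be the least total degree of a complex polynomial that is uniformly within $e^{-T}$ of $f$.

### A.1 Two reductions

**Lemma A.1 (Identified polynomials).** For upper bounds we may assume that $\mu$ is uniform and that paths are right-continuous on $[0,1)$. Every polynomial of total degree at most $n$ in finitely many values $g(x)$, $x\in[0,1)$, then has the same expectation throughout $[G]_n$.

*Proof.* Write $P=F^{\leftarrow}(U)$, with $U$ uniform and $F^{\leftarrow}$ the quantile function of $\mu$. The map $g\circ F^{\leftarrow}$ is nondecreasing, and $(U,Y)$ arises from $(P,Y)$ by a randomization that does not depend on $g$. Equality of audits and the Bayes risks are therefore preserved. By Jensen's inequality, averaging a rule over this randomization does not increase its risk.

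Passing to right-continuous versions changes each path at countably many points, which affects no law or risk.

For $r\le n$, the moment $\mathbb E\prod_{i\le r}g(x_i)$ is the conditional probability of $r$ positive labels. Two priors in $[G]_n$ thus agree on it almost everywhere. By right-continuity and dominated convergence they agree on all of $[0,1)^r$, including tuples with repeated entries. ∎

Let $Z_{G'}(\cdot\mid x)$ be the law of the $N$ labels given the outputs $x\in[0,1]^N$.

**Lemma A.2 (From divergence to regret).** Suppose a probability kernel $Q$ satisfies $\mathrm{KL}(Z_{G'}(\cdot\mid x)\,\|\,Q(\cdot\mid x))\le\kappa$ for all $G'\in[G]_n$ and almost every $x$. Then some sequence of rules has total excess at most $\kappa/2$ throughout $[G]_n$.

*Proof.* Let $\delta_t$ be the conditional probability of $Y_{t+1}=1$ given $(\mathcal D_t,P_{t+1})$ under $\mu^{\otimes N}\otimes Q$. Apply the chain rule to the joint divergence and discard the nonnegative terms for the outputs. By Pinsker's inequality, each remaining term is at least twice the excess (2.1). ∎

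### A.2 Polynomial approximation of phases

**Lemma A.3 (Smoothing).** For every integer $D\ge2$ there is a real polynomial $\lambda_D$ of degree at most $D$ such that:

- (a) $\|\alpha-\lambda_D\|_{BV}\le C/D$;
- (b) $\lambda_D'(1-t)=\lambda'_D(t)$, and $\|\lambda_D'\|_{BV([t,1/2])}\le C(t+D^{-2})^{-1/2}$ for $0\le t\le1/2$.

*Proof.* Put $t=(1-\cos\varphi)/2$. Then $\alpha(t)$ becomes the $2\pi$-periodic function $\Lambda$ that equals $|\varphi|/2$ on $[-\pi,\pi]$.

Let $\Lambda_D$ be its convolution with a Jackson kernel of degree at most $D$. This kernel is an even, nonnegative trigonometric polynomial with integral one and first absolute moment at most $C/D$ (DeVore and Lorentz, 1993, Chapter 7). Define $\lambda_D(t)=\Lambda_D(\varphi)$.

A shift by $s$ changes $\Lambda$ by at most $|s|/2$ uniformly, and changes $\Lambda'$ by at most $2|s|$ in $L_1$. This gives (a). The identity $\Lambda(\pi-\varphi)=\pi/2-\Lambda(\varphi)$ passes to $\Lambda_D$ and gives the symmetry in (b).

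We have $\lambda_D'(t)=2\Lambda_D'(\varphi)/\sin\varphi$. The numerator has bounded $BV$ norm, and $1/\sin\varphi$ is monotone on $(0,\pi/2]$. So the norm in (b) is at most $C/\sqrt t$.

Bernstein's inequality gives $|\Lambda_D''|\le D$ and $|\Lambda_D'''|\le D^2$. Hence $\Lambda'_D(\varphi)/\varphi=\int_0^1\Lambda_D''(s\varphi)\,ds$ has $BV$ norm at most $2D$ on $[0,1/D]$. Together with the previous bound for $\varphi\ge1/D$, this shows that the norm in (b) is also at most $CD$. ∎

**Lemma A.4 (Phases on a sphere).** Let $F$ be a real polynomial of degree at most $D$, where $D\ge2$. Suppose it is $L$-Lipschitz for the geodesic distance on the sphere $S^K$, $K\ge1$. Then, on $S^K$,
$$\deg_Te^{\mathrm iF}\le C(L+DK\log D+DT).$$

*Proof.* On a great circle, $F$ is a real trigonometric polynomial with $|F'|\le L$. Therefore $|F'(\varphi+\mathrm is)|\le Le^{D|s|}$, and $|\operatorname{Im}F|\le2L/D$ for $|s|\le1/D$. Shifting the contour bounds the $r$-th Fourier coefficient of $f=e^{\mathrm iF}$ by $e^{(2L-|r|)/D}$.

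Fix a pole $w$, and let $\bar f(\varphi)$ be the average of $f(w\cos\varphi+v\sin\varphi)$ over unit vectors $v\perp w$. This function is even and obeys the same coefficient bound. For $\ell\ge1$ it is thus within $4De^{(2L-\ell)/D}$ of a polynomial in $\cos\varphi$ of degree less than $\ell$.

The projection of $f$ onto spherical harmonics of degree $\ell$ is
$$f_\ell(w)=\int f(\psi)\,\mathcal Z_\ell(\langle w,\psi\rangle)\,d\sigma(\psi),$$
where $\sigma$ is the uniform probability measure. The zonal kernel $\mathcal Z_\ell$ is orthogonal to polynomials of lower degree, and its squared $L_2(\sigma)$ norm is the dimension $h_\ell$ of the space of harmonics (Dai and Xu, 2013, Chapter 1). The integral depends on $f$ only through $\bar f$, so
$$|f_\ell(w)|\le4D\sqrt{h_\ell}\,e^{(2L-\ell)/D}.$$
Finally,
$$h_\ell\le\binom{\ell+K}K\le e^{\ell/D}(1-e^{-1/D})^{-K-1}\le e^{\ell/D}(2D)^{K+1}.$$
Truncating the harmonic expansion at degree $r$ therefore has uniform error at most $8D^2(2D)^{(K+1)/2}e^{2L/D-r/(2D)}$. This is at most $e^{-T}$ at the stated degree. ∎

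**Lemma A.5 (Phases on sorted vectors).** Let $\|d\|_*\le M$, and let $2\le D\le D'$ be powers of two. On $\Delta_N$:

- (a) $\deg_T\exp(\mathrm i\langle d,\lambda_{D'}(\theta)-\lambda_D(\theta)\rangle)\le C(M\log(D'/D)+D'T)$;
- (b) $\deg_T\exp(\mathrm i\langle d,\lambda_D(\theta)\rangle)\le C(M\log D+DT)$;
- (c) if $d$ has at most $K$ nonzero entries, the degree in (b) is at most $C(M\sqrt{\log D}+DK\log D+DT)$.

*Proof.* For real $|z|\le A$, the Taylor polynomial of $e^{\mathrm iz}$ of degree $r-1$ has error at most
$$(eA/r)^r\le e^{-r}\qquad\text{when }r\ge e^2A.\tag{A.2}$$

(a) Telescope over $E=D'2^{-j}>D$, $j\ge0$. The polynomial $\langle d,\lambda_E(\theta)-\lambda_{E/2}(\theta)\rangle$ has degree at most $E$. By (A.1) and Lemma A.3(a), its absolute value is at most $CM/E$. By (A.2), its phase factor is approximated within $e^{-T-2-j}$ in degree $C(M+E(T+2+j))$.

Multiply these approximants. The exact factors have modulus one, so the total error is at most $\exp(\sum_je^{-T-2-j})-1\le e^{-T}$. The degrees sum to the stated bound.

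(b) Apply (a) from $2$ to $D$, and apply (A.2) to $\langle d,\lambda_2(\theta)\rangle$, both with $T+2$ in place of $T$.

(c) Drop the unused coordinates, so that $\theta\in\Delta_K$. Put $\theta_0=0$ and $\theta_{K+1}=1$, and write $\theta_i=\sum_{s<i}\psi_s^2$ with $\psi=(\psi_0,\dots,\psi_K)\in S^K$. Then $F(\psi)=\langle d,\lambda_D(\theta)\rangle$ has degree at most $2D$, and
$$\partial_sF=2\psi_sH_s,\qquad H_s=\sum_{i>s}d_i\lambda_D'(\theta_i).$$
Subtracting a multiple of $\psi$ does not change the tangential gradient. Its squared norm is therefore at most $4\sum_s\psi_s^2(H_s-H_{s_0})^2$, where $s_0$ is the last index with $\theta_{s_0}\le1/2$.

By (A.1) and Lemma A.3(b),
$$\sum_{s<s_0}\psi_s^2(H_s-H_{s_0})^2\le CM^2\sum_{s<s_0}\frac{\theta_{s+1}-\theta_s}{\theta_{s+1}+D^{-2}}\le CM^2\log(1+D^2).$$
The terms with $s>s_0$ obey the same bound, with denominator $1-\theta_s+D^{-2}$. So $F$ is $CM\sqrt{\log D}$-Lipschitz, and Lemma A.4 applies.

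Average its approximant over all sign changes of the $\psi_s$. The result is a polynomial in the quantities $\psi_s^2=\theta_{s+1}-\theta_s$, with no larger error or degree. ∎

### A.3 Compressing the walk

**Lemma A.6 (Cells).** Let $\varepsilon$ be uniform on $\{\pm1\}^N$, and let $1\le M'\le M$ and $T\ge1$. A set of probability at least $1-2e^{-T}$ can be partitioned into at most $\exp(C(N/M^2+T))$ cells with the following property. The difference $d$ of two members of a cell can be written as $d'+d''$, where
$$\|d\|_*\le6M,\qquad\|d'\|_*\le10M,\qquad\|d''\|_*\le4M',$$
and $d'$ has at most $C(N/M'^2+T)$ nonzero entries.

*Proof.* Let $S_t=\sum_{i\le t}\varepsilon_i$. Extend it as a constant after time $N$ to the times $0,\dots,2^L-1$, where $N<2^L\le2N$.

*Step 1 (an adaptive partition).* Fix $h>0$, and call a dyadic interval of times *bad* if $S$ oscillates on it by more than $h$. The $2^l$ intervals of level $l$ are bad independently. By the maximal Hoeffding inequality, each is bad with probability at most $2\exp(-h^22^l/(16N))$.

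Let $l_0\ge0$ be least with $2^{l_0}\ge32N/h^2$. For $j\ge1$, let $b_j$ count the bad intervals of level $l_0+j$. Then
$$\log\mathbb Ee^{2^jb_j}\le2^{l_0+j+1}e^{-2^j}.$$
Hölder's inequality with exponents $2^j$ gives $\log\mathbb E\exp(\sum_jb_j)\le2^{l_0}$. With probability at least $1-e^{-T}$, there are therefore at most $3\cdot2^{l_0}+T$ bad intervals over all levels.

Split bad intervals recursively, starting from the whole time set. Singletons are never bad. We obtain at most $C(N/h^2+T)$ intervals, each with oscillation at most $h$.

*Step 2 (the cells).* Keep the walks for which Step 1 succeeds at both $h=M$ and $h=M'$. A cell is specified by the partition for $h=M$ and by the value of $\lfloor S/M\rfloor$ at each left endpoint.

There are at most $4^k$ binary trees with at most $k$ leaves. The first recorded value is zero, and successive values differ by at most two. This gives the count. Two walks in one cell stay within $3M$ of each other, so $\|d\|_*\le6M$.

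*Step 3 (the decomposition).* On each interval of the partition for $h=M'$, freeze $S$ at its left endpoint. Let $\varepsilon^\flat$ be the increments of the frozen path. This vector has at most $C(N/M'^2+T)$ nonzero entries, and $\|\varepsilon-\varepsilon^\flat\|_*\le2M'$. Take $d'$ to be the difference of the two frozen vectors. ∎

### A.4 Paying for the finest scales

Write $\chi(a,a')=\sum_yB_a(y)^2/B_{a'}(y)$, with $0/0=0$.

**Lemma A.7 (A net of corrections).** Let $k>0$. Suppose either that $\|\alpha-\lambda\|_{BV}\le V\le\pi/16$, or that $\lambda=0$ and $V=\pi$. There is a set $\mathcal N\subset\mathbb R^N$ with
$$\log|\mathcal N|\le CV\sqrt{N/k}+\log(N+1)$$
such that every $\theta\in\Delta_N$ has some $b\in\mathcal N$ with $\chi(\alpha(\theta),\lambda(\theta)+b)\le e^{Ck}$.

*Proof.* Under any probability measure, the monotone functions into $[0,1]$ are covered by $e^{C/\eta}$ brackets of $L_2$ width $\eta$ (van der Vaart and Wellner, 1996, Theorem 2.7.5).

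The vector $(\alpha-\lambda)(\theta)$ is a difference of two nondecreasing vectors bounded by $V$. All such vectors are thus covered by $\exp(CV\sqrt{N/k})$ brackets $[b^-,b^+]\subset[-V,V]^N$ with $\sum_i(b_i^+-b_i^-)^2\le k$.

Choose $b_i=b_i^+$ when $\theta_i\le1/2$, and $b_i=b_i^-$ otherwise. If $\lambda=0$, use $\min\{b_i^+,\pi/4\}$ and $\max\{b_i^-,\pi/4\}$ instead. Each bracket contributes at most $N+1$ vectors.

Suppose $\theta_i\le1/2$. The angles $a=\alpha(\theta_i)$ and $a'=\lambda(\theta_i)+b_i$ satisfy $0\le a\le a'\le3\pi/8$ and $a'-a\le b_i^+-b_i^-$. The chi-square divergence of this coordinate is zero if $a'=0$, and otherwise equals
$$\frac{4\sin^2(a'-a)\sin^2(a'+a)}{\sin^2(2a')}\le C(a'-a)^2.$$
The case $\theta_i>1/2$ is symmetric. Since $\chi$ is the product over coordinates of one plus these divergences, the claim follows. ∎

Take $\lambda=0$ and $k=N^{1/3}$, and let $Q$ be the uniform mixture of the laws $B_b$, applied in the sorted order of the outputs. Then $\mathrm{KL}(B_{\alpha(\theta)}\|Q)\le\log|\mathcal N|+Ck$. Convexity and Lemma A.2 give, without using the audit,
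$$\mathfrak R^{\rm int}_{n,N}\le\mathfrak R_{n,N}\le CN^{1/3}.\tag{A.3}$$

### A.5 Proof of the upper bound in Theorem 3.1

**Step 0 (parameters).** Let $\nu=n/C_0$, where $C_0\ge1$ is fixed in Step 1. Put $u=\nu^3/N$, so that $u\le\nu$. If $u$ is below a large universal constant $u_0$, then $N^{1/3}\le C\,\Gamma(n,N)$ and (A.3) suffices. Otherwise set
$$J=\log u,\qquad k=\frac{NJ}{\nu^2}=\frac{\nu J}u,\qquad M=\frac\nu{\sqrt J},\qquad M'=\frac\nu J.$$
Since $(\log u)/u$ decreases for $u\ge e$, we have $k\ge\log\nu\ge\frac13\log N$.

Let $D_0$ and $D_1$ be the largest powers of two not exceeding $u/J^3$ and $u/J$. Put $\lambda=\lambda_{D_1}$. For $u_0$ large, $D_0\ge2$ and Lemma A.7 applies with $V=CJ/u$. Here $V\sqrt{N/k}\le Ck$. The lemma gives a set $\mathcal N$ with $\log|\mathcal N|\le C_1k$ and $\chi\le e^{C_1k}$, where $C_1$ is universal. Fix $T=(C_1+6)k$.

**Step 1 (relative phases have low degree).** Lemma A.6 gives $m_*\le e^{Ck}$ cells. Choose a representative $\varepsilon_{\mathcal C}$ of each cell $\mathcal C$. For $\varepsilon\in\mathcal C$, decompose $d=\varepsilon-\varepsilon_{\mathcal C}$ as in that lemma, so that $d'$ has at most $CkJ$ nonzero entries. Then
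$$\langle d,\lambda(\theta)\rangle=\langle d',\lambda_{D_0}(\theta)\rangle+\langle d'',\lambda_{D_0}(\theta)\rangle+\langle d,\lambda_{D_1}(\theta)-\lambda_{D_0}(\theta)\rangle.$$
Apply parts (c), (b) and (a) of Lemma A.5 to the three terms. Up to constants, the resulting degrees are
$$M\sqrt J+D_0kJ^2+D_0T,\qquad M'J+D_0T,\qquad M\log(2J^2)+D_1T.$$
Each is at most $C\nu$, with $C$ independent of $C_0$.

Choose $C_0$ so that the product $q_\varepsilon$ of the three approximants has degree at most $n/2$. On $\Delta_N$,
$$\bigl|q_\varepsilon(\theta)-e^{\mathrm i\langle\varepsilon-\varepsilon_{\mathcal C},\lambda(\theta)\rangle}\bigr|\le7e^{-T}.$$

**Step 2 (an identified measure).** Fix the outputs $x\in[0,1)^N$ and relabel them in increasing order, so that $\theta=g(x)\in\Delta_N$. We omit $x$ from the notation.

For $f$ on $\{\pm1\}^N$ and $y\in\{0,1\}^N$, let $\widehat f(y)=\mathbb E_\varepsilon[f(\varepsilon)\prod_i\varepsilon_i^{y_i}]$. The function
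$$e_a(\varepsilon)=e^{\mathrm i\langle\varepsilon,a\rangle}=\prod_i(\cos a_i+\mathrm i\varepsilon_i\sin a_i)$$
satisfies $|\widehat{e_a}(y)|^2=B_a(y)$. Define
$$f_{b,\mathcal C,\theta}(\varepsilon)=\mathbf 1_{\mathcal C}(\varepsilon)\,e^{\mathrm i\langle\varepsilon,b\rangle}q_\varepsilon(\theta),\qquad W_\theta(y)=\sum_{b\in\mathcal N}\sum_{\mathcal C}\bigl|\widehat{f_{b,\mathcal C,\theta}}(y)\bigr|^2.$$

Each $W_\theta(y)$ is a polynomial in $\theta$ of degree at most $n$. By Lemma A.1, the measure $W=\mathbb E_{G'}W_\theta$ is the same for all $G'\in[G]_n$. It is measurable in $x$. Since $|q_\varepsilon|\le2$, Parseval's identity bounds its total mass by $4|\mathcal N|$.

**Step 3 (domination).** The function $\sum_{\mathcal C}e^{\mathrm i\langle\varepsilon_{\mathcal C},\lambda(\theta)\rangle}f_{b,\mathcal C,\theta}$ approximates $e_{\lambda(\theta)+b}$ with squared $L_2$ error at most $49e^{-2T}+2e^{-T}\le3e^{-T}$. Parseval's identity and Cauchy–Schwarz over the cells give, for every $E\subset\{0,1\}^N$ and $b\in\mathcal N$,
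$$B_{\lambda(\theta)+b}(E)\le2m_*W_\theta(E)+6e^{-T}.$$
For the vector $b$ supplied by Lemma A.7, Cauchy–Schwarz also gives $B_{\alpha(\theta)}(E)^2\le e^{C_1k}B_{\lambda(\theta)+b}(E)$.

Combine the two bounds, average over $G'$, and use Jensen's inequality:
$$Z_{G'}(E)^2\le e^{C_1k}\bigl(2m_*W(E)+6e^{-T}\bigr).\tag{A.4}$$

**Step 4 (the forecaster).** Take $E=\{y:Z_{G'}(y)>m_*e^TW(y)\}$. Then $m_*W(E)\le e^{-T}$, and (A.4) gives $Z_{G'}(E)^2\le8e^{-6k}\le8/N^2$.

Let $Q$ be $W/(8|\mathcal N|)$ plus the multiple of the uniform law that makes it a probability. This $Q$ does not depend on $G'$, and $Q\ge2^{-N-1}$. Splitting the divergence at $E$ gives
$$\mathrm{KL}(Z_{G'}\|Q)\le\log\bigl(8|\mathcal N|m_*e^T\bigr)+(N+1)Z_{G'}(E)\le Ck.$$
Lemma A.2 and (A.3) complete the proof. ∎

### A.6 Proof of the upper bound in Proposition 3.2

Again let $\nu=n/C_0$. By (A.3) we may assume $N\le\nu^3$.

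We have $\alpha(t)=\pi/4+\frac12\arcsin(2t-1)$. For $\theta\in\Delta_N\cap[1/4,3/4]^N$, consider
$$z\mapsto\exp\Bigl(\mathrm i\bigl\langle d,\ \tfrac\pi4+\tfrac12\arcsin(z(2\theta-1))\bigr\rangle\Bigr).$$
This function is holomorphic on $|z|\le3/2$, and by (A.1) it is bounded there by $e^{C\|d\|_*}$. Its $r$-th Taylor coefficient is a polynomial of degree at most $r$ in $\theta$. Cauchy's estimate gives $\deg_Te^{\mathrm i\langle d,\alpha(\theta)\rangle}\le C(\|d\|_*+T)$.

Use Lemma A.6 with $M=M'=\nu$ and $T=N/\nu^2+2\log N+4\le C\nu$. For $C_0$ large, the relative phases have approximants of degree at most $n/2$. Steps 2–4 now apply with $\lambda=\alpha$, with $\mathcal N=\{0\}$, and with $1$ in place of $e^{C_1k}$. They give regret at most $CT$. ∎

## Appendix B. Proofs of the lower bounds

Let $\mu$ be non-atomic. Split $[0,1]$ into consecutive intervals $I_1,\dots,I_{2K}$, each of mass $1/(2K)$. Put $\Sigma=\frac14\Delta_K$ and $N_0=\lfloor N/2\rfloor\ge N/3$.

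A *hidden code of length $K$* is a family $(H_a)_{a\in\{\pm1\}^K}$ of finitely supported probability measures on $\Sigma$ with two properties:

1. All $H_a$ have the same moments of total degree at most $n$.
2. If $\theta\sim H_a$ and $g=\theta_i$ on $I_i$ for $i\le K$, then a fixed decoder recovers $a$ with probability at least $3/4$. It uses only those of the first $N_0$ pairs that fall in $I_1\cup\dots\cup I_K$.

### B.1 From a hidden code to regret

**Lemma B.1 (One-time pad).** A hidden code of length $K$ with $K^3\le N$ implies $\mathfrak R_{n,N}\ge cK$.

*Proof.* Put $\gamma=\frac1{20}\sqrt{K/N}$, so that $\gamma\le1/(8K)$. For $\theta\in\Sigma$ and $w\in\{\pm1\}^K$, define the nondecreasing map
$$g_{\theta,w}=\theta_i\ \text{ on }I_i,\qquad g_{\theta,w}=\frac14+\frac{2i-1}{8K}+\gamma w_i\ \text{ on }I_{K+i}.$$

For a key $s\in\{\pm1\}^K$, the prior $G_s$ draws $w$ uniformly and then draws $\theta\sim H_{sw}$, where $sw$ is the coordinatewise product. Given $w$, the likelihood of $n$ labels has degree at most $n$ in $\theta$. So all $G_s$ have the same audit.

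Fix $N_0\le t<N$. The identity (2.1) also holds with the norms restricted to the right half $I_{K+1}\cup\dots\cup I_{2K}$. The excess is therefore at least the difference of the two risks on that half.

*With the key.* Decode $\hat a$ and put $\hat w=s\hat a$. Then $\mathbb E\,w_i\hat w_i\ge1/2$, so $\mathbb E(w_i-\hat w_i/2)^2\le3/4$. The Bayes risk of $G_s$ on the right half is at most $\frac34\cdot\frac{\gamma^2}2$.

*Without the key.* Average over a uniform $s$, which makes $\theta$ and $w$ independent. With everything else fixed, flipping $w_i$ changes the law of $\mathcal D_t$ by a divergence of at most
$$\frac N{2K}\cdot\frac{16}3(2\gamma)^2<\frac1{32}.$$
By Pinsker's inequality and convexity, the laws of $\mathcal D_t$ given $w_i=\pm1$ are within total variation $1/8$. This distance equals $\mathbb E\,|\mathbb E[w_i\mid\mathcal D_t]|$, so $\mathbb E\operatorname{Var}(w_i\mid\mathcal D_t)\ge7/8$. Every rule thus has average risk at least $\frac78\cdot\frac{\gamma^2}2$ on the right half.

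The average excess is at least $\gamma^2/16$ at each of at least $N/2$ times. ∎

### B.2 Constructing hidden codes

We use the theorem of Tverberg (1966): any set of at least $(q+1)(r-1)+1$ points in $\mathbb R^q$, repetitions allowed, can be partitioned into $r$ parts whose convex hulls share a point.

In particular, consider $q\ge1$ real functions on a set of at least $4^Kq$ points. The set then carries $2^K$ disjointly supported probability measures that agree on the means of all $q$ functions.

**Step 1 (a decodable packing).** Let $K=JK_0$ with integers $J,K_0\ge1$. Parametrize $\Sigma$ by the unit ball of $\mathbb R^K$ through $\theta_i=\frac14\sum_{s\le i}\psi_s^2$.

Divide the coordinates into consecutive groups of size $K_0$, numbered $j=J,J-1,\dots,1$. In group $j$ put $r_i=2^{-j-2}/\sqrt{K_0}$. Then $\sum_ir_i^2\le1/48$.

Let $\mathcal B\subset\Sigma$ be the image of the box $\prod_i[-r_i,r_i]$. Its volume is $\prod_i(r_i^2/4)$, and $\theta_i\le K_0r_i^2/3$ on it.

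Let $\hat\theta_i$ be $2K/N_0$ times the number of positive labels in $I_i$ among the first $N_0$ pairs. This estimate is unbiased. For $\theta\in\mathcal B$ its variance is at most
$$2K\theta_i/N_0\le\sigma_i^2:=2KK_0r_i^2/N.$$
Measure errors in the norm $(\sum_iv_i^2/\sigma_i^2)^{1/2}$. By Markov's inequality, the error is below $3\sqrt K$ with probability at least $8/9$.

Let $\mathcal P$ be a maximal $6\sqrt K$-separated subset of $\mathcal B$. Nearest-neighbour decoding identifies each of its points with probability at least $8/9$. The Euclidean unit ball has volume at most $(2\pi e/K)^{K/2}$, so comparing volumes gives
$$|\mathcal P|\ge\prod_i\frac{cr_i^2}{\sigma_i}\ge\prod_i\Bigl(cr_i\sqrt{\frac N{KK_0}}\Bigr).\tag{B.1}$$

**Step 2 (one scale).** Take $J=1$, so that $|\mathcal P|\ge(c\sqrt N/K^{3/2})^K$. There are
$$\Omega=\binom{n+K}K\le\bigl(e(n+K)/K\bigr)^K$$
monomials of degree at most $n$.

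For $K=\lfloor c\min\{N/n^2,N^{1/3}\}\rfloor$ with $c$ small, we have $|\mathcal P|\ge4^K\Omega$. Also $K\ge1$ when $N\ge Cn^2$. Tverberg's theorem gives a hidden code, whose decoder returns the index of the support containing the decoded point. By Lemma B.1,
$$\mathfrak R_{n,N}\ge c\min\{N/n^2,N^{1/3}\}.\tag{B.2}$$

Adding $1/4$ to every map puts its values in $[1/4,3/4]$. For $J=1$ we have $\sigma_i^2\asymp K/N$, so this changes the variance bound only by a constant factor. Lemma B.1 is unaffected. This proves the lower bound of Proposition 3.2.

The bound (B.2) also proves the lower bound of Theorem 3.1 when $n^3/N$ is bounded. From now on, assume that $n^3/N$ exceeds a large constant.

**Step 3 (few features on many scales).** With $c_0\le1$ small, set
$$K_0=\lfloor c_0N/n^2\rfloor\ge1,\qquad\rho=n/K_0\ge n^3/N,\qquad J=\lfloor\tfrac12\log_2\rho\rfloor.$$
Put $r_*=\min_ir_i$ and $A=nr_*\sqrt K$. Then $A\ge K_0\sqrt\rho/4$.

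Let $\Omega'=\binom{2n+K}K$, so that $\log\Omega'\le CK_0\log^2\rho$. Since $\rho$ is large,
$$A\ge K,\qquad\eta:=2^K\Omega'e^{-A}\le\frac1{20\,\Omega'}.\tag{B.3}$$

Let $f$ be a polynomial of degree at most $n$ with $|f|\le1$ on $\Sigma$. As a function of $\psi$, it has degree at most $2n$ and is bounded by one on the unit ball.

Bernstein's growth inequality says that a univariate polynomial of degree at most $2n$, bounded by one on $[-1,1]$, has modulus at most $(|y|+\sqrt{1+y^2})^{2n}\le e^{2n|y|}$ at $\mathrm iy$. Apply it on the unit-length segment centred at $x$ in the direction $v$. For real vectors $x,v$ with $|x|\le1/2$, this gives
$$|f(x+\mathrm iv)|\le e^{4n|v|}.$$

Substitute $\psi_i=r_i\cos(\varphi_i-\mathrm ir_*/r_i)$. The real part of $\psi$ has norm at most $\cosh(1)/\sqrt{48}<1/2$. Its imaginary part has norm at most $1.2\,r_*\sqrt K$. So $|f|\le e^{5A}$ on this shifted torus.

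Expand $f$ in the Chebyshev products $\prod_iT_{\xi_i}(\psi_i/r_i)$, $\xi\in\mathbb Z_{\ge0}^K$. There are at most $\Omega'$ terms. Shifting contours bounds the coefficient at $\xi$ by
$$2^K\exp\Bigl(5A-r_*\sum_i\xi_i/r_i\Bigr).$$
Call a product a *feature* if $\sum_i\xi_i/r_i\le6n\sqrt K$. The other terms sum to at most $\eta$ in absolute value on the box.

Attach the cube $\xi+[0,1]^K$ to each feature. Because $A\ge K$, these cubes lie in the simplex $\{z\ge0:\sum_iz_i/r_i\le7n\sqrt K\}$. The number of features is thus at most
$$\frac{(7n\sqrt K)^K\prod_ir_i}{K!}\le\prod_i\frac{7enr_i}{\sqrt K}.$$
By (B.1), $|\mathcal P|$ exceeds this by a factor of at least $(c\sqrt{N/K_0}/n)^K\ge4^K$, provided $c_0$ is small.

Evaluate the features at the nonnegative $\psi$ representing each point of $\mathcal P$. Tverberg's theorem gives disjointly supported laws $H_a^0$ with equal feature means. For every $f$ as above and all $a,a'$,
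$$\Bigl|\int f\,d(H_a^0-H_{a'}^0)\Bigr|\le2\eta.\tag{B.4}$$

**Step 4 (exact matching).** The polynomials of degree at most $n$ form a space of dimension $\Omega=\binom{n+K}K\le\Omega'$. Choose Fekete points $z_1,\dots,z_\Omega\in\Sigma$ for this space, that is, points that maximize the absolute Vandermonde determinant. By Cramer's rule, their Lagrange polynomials satisfy $|L_j|\le1$ on $\Sigma$.

Fix $a_0$ and put $\beta_{a,j}=\int L_j\,d(H^0_{a_0}-H^0_a)$. By (B.3) and (B.4), $|\beta_{a,j}|\le1/(10\Omega)$. Hence
$$H_a=\frac9{10}H_a^0+\sum_j\Bigl(\frac1{10\Omega}+\frac9{10}\beta_{a,j}\Bigr)\delta_{z_j}$$
is a nonnegative measure. For every polynomial $f$ of degree at most $n$, Lagrange interpolation gives
$$\int f\,dH_a=\frac9{10}\int f\,dH_{a_0}^0+\frac1{10\Omega}\sum_jf(z_j).$$
So the $H_a$ are probability measures with exactly equal moments. The decoder succeeds with probability at least $\frac9{10}\cdot\frac89>\frac34$, and we have a hidden code.

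Finally, $K^3\le NJ^3/\rho^2\le N$ and $K\ge c(N/n^2)\log(n^3/N)$. Lemma B.1 completes the proof of Theorem 3.1. ∎

## Appendix C. Proof of Theorem 4.1

### C.1 The upper bound

We use Lemma A.1.

**Step 1 (dyadic counts).** Given $g$, let $X\in[0,1]$ have distribution function $g$ on $[0,1)$, independently of $P$. Generate the label as $Y=\mathbf 1\{X\le P\}$.

Use dyadic intervals that are open on the left, except for those starting at zero. Then $p(I)=\mathbb P(X\in I\mid g)$ is affine in values of $g$ on $[0,1)$.

Draw a $\mathrm{Poisson}(2N)$ number of pairs, and put $L=\lceil\log_2(2N)\rceil$. If $X$ and $P$ first fall in different intervals at level $l\le L$, record only the interval $I$ that contains $X$. Given this record, $P$ is uniform on the sibling of $I$, and $Y$ is determined. The counts of these records are independent Poisson variables with means $2N2^{-l}p(I)$.

Record the remaining pairs $(P,Y)$ in full. Their number is an independent Poisson variable with mean $2N2^{-L}\le1$, and each has a density that is affine in values of $g$.

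The sample can be regenerated from all these records without knowing $g$.

**Step 2 (polynomial approximation).** Put $b_I=\pm\sqrt{2N2^{-l}p(I)}$, with arbitrary signs. Let $\xi$ be a standard Gaussian vector indexed by the intervals.

The Hermite generating function gives
$$e^{\mathrm itz}=e^{-t^2/2}\sum_r\frac{(\mathrm it)^r}{r!}\mathrm{He}_r(z).$$
The squared moduli of the orthonormal Hermite coefficients of $e^{\mathrm i\langle\xi,b\rangle}$ are therefore exactly the probabilities of the counts.

Write $\xi_l\in\mathbb R^{2^l}$ for the coordinates of level $l$. The $p(I)$ of each level sum to one, so
$$|\langle\xi,b\rangle|\le w(\xi):=\sum_{l=1}^L\sqrt{2N2^{-l}}\,|\xi_l|.$$
The function $w$ has mean at most $L\sqrt{2N}\le n/40$ and is $\sqrt{2N}$-Lipschitz. Gaussian concentration gives $\mathbb P(w>n/20)\le e^{-cn^2/N}$.

Replace the exponential by its Taylor polynomial of degree $\lfloor n/2\rfloor$ on $\{w\le n/20\}$, and by zero elsewhere. By (A.2) and $n<N$, the $L_2$ error is at most $Ce^{-cn^2/N}$. By Parseval's identity, the new squared coefficients approximate the law of the counts to the same order in $\ell_1$.

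These squared coefficients are polynomials of degree at most $n$ in $b$. Averaging over the signs turns them into polynomials of degree at most $n/2$ in the $p(I)$.

**Step 3 (conclusion).** Multiply by the density of the remaining pairs, restricted to the event that there are at most $n/2$ of them. The omitted mass is at most $Ce^{-n/2}$. This approximates the density of all records in $L_1$ by a polynomial of degree at most $n$ in values of $g$.

By Lemma A.1, the Poissonized samples under $G$ and any $G'\in[G]_n$ are within total variation $Ce^{-cn^2/N}$. The sample size is independent of $g$, and it is at least $N$ with probability at least $1/2$. The distance $\tau$ between the two laws of $\mathcal D_N$ is therefore also at most $Ce^{-cn^2/N}$.

For $t<N$, evaluate the two posterior means at $P_{t+1}$, and let $\varsigma$ be the sign of $\delta^*_{t,G'}-\delta^*_{t,G}$. The statistic $\varsigma\,(Y_{t+1}-\delta^*_{t,G})$ lies in $[-1,1]$. Its mean is zero under $G$ and equals $\mathbb E_{G'}|\delta^*_{t,G'}-\delta^*_{t,G}|$ under $G'$. So each excess (2.1) is at most $2\tau$.

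The total is at most $2N\tau$. The hypothesis $n^2\ge CN\log^2N$ absorbs the prefactor into the exponent. ∎

### C.2 The lower bound

Take constant maps $g\equiv\theta=\cos^2(\varphi/2)$, where $\varphi\in[0,\pi]$ has one of the densities $(1\pm\cos((n+1)\varphi))/\pi$. Put $z_t^\pm=\mathbb E_\pm\theta^t$.

By orthogonality, $z_t^+=z_t^-$ for $t\le n$, so the two priors have the same audit. Expanding $\cos^{2N}(\varphi/2)$ gives $z_N^+-z_N^-=2\beta$, where the standard entropy bound for binomial coefficients yields
$$\beta=4^{-N}\binom{2N}{N+n+1}\ge\frac{e^{-2(n+1)^2/N}}{2N+1}.$$

After $t$ labels that are all positive, the posterior means are $\pi_t^\pm=z_{t+1}^\pm/z_t^\pm$. With $z_t=\min\{z_t^+,z_t^-\}$,
$$|z_{t+1}^+-z_{t+1}^-|\le|z_t^+-z_t^-|+z_t|\pi_t^+-\pi_t^-|.$$
Hence some $t<N$ has $z_t|\pi_t^+-\pi_t^-|\ge2\beta/N$.

At that time, by (2.1), the two excess risks of any rule sum to at least $z_t(\pi_t^+-\pi_t^-)^2/2\ge2\beta^2/N^2$. Therefore
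$$\mathfrak R_{n,N}\ge\beta^2/N^2\ge e^{-Cn^2/N}.\qquad∎$$
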